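\documentclass[a4paper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{{\rm E}\left[{#1}\right]}

\begin{document}
\title{Information Rates for Scalar Channels with Side Information and Gaussian Adaptive Codewords: A~Short Proof and a Phase Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Kramer's formula for the maximum generalized mutual information (GMI) of scalar channels with side information. The setting is his: the adaptive codewords have jointly circularly-symmetric Gaussian entries with fixed powers, and the receiver models the output as a weighted sum of the entries plus Gaussian noise. Whenever the formula is finite, one Gaussian integral and three elementary inequalities show that it is the maximum for each receiver state, and that a conventional codebook attains it. The average over the receiver states is thus an upper bound. If finite, it is attained by a single adaptive codebook if and only if the phase of the effective channel gain splits into a transmitter part and a receiver part. This condition is missing from the published theorem, and a binary example shows that it cannot be dropped. It holds without receiver side information and for the four classes of scalar fading channels to which the theorem was applied.
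\end{abstract}

\section{Introduction}
\label{sec:introduction}
A transmitter that learns the state of a channel can adjust its signal to that state. For causal channel state information at the transmitter (CSIT), Shannon~\cite{Shannon58} showed that capacity is reached by \emph{adaptive codewords}, whose symbols list one channel input for every value of the CSIT. It is simpler to store a conventional codebook and to scale and rotate its symbols. Caire and Shamai~\cite{Caire99} found fading channels for which this loses nothing, given suitable channel state information at the receiver (CSIR).

\subsection{Auxiliary Models}
A receiver that decodes with an auxiliary channel model achieves the generalized mutual information (GMI)~\cite{Kaplan93,Merhav94}. Consider models with additive white Gaussian noise (AWGN) and circularly-symmetric complex Gaussian (CSCG) inputs. Without CSIT, the GMI was computed for fading channels in~\cite{Lapidoth02} and for general channels in~\cite{Zhang12}.

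Kramer~\cite{Kramer23} extended this theory to adaptive codewords with jointly CSCG entries. His central result for scalar channels is a $\log(1+\text{SNR})$ formula for the maximum GMI, attained by a conventional codebook. It is proved without CSIR as~\cite[Lemma~3]{Kramer23}, and stated with CSIR as~\cite[Thm.~1]{Kramer23} by averaging the formula over the receiver states.

We prove the formula for every receiver state, for the same channels, codebooks, and receivers. The averaging needs a correction, however. It is valid if one maximizes separately for each receiver state. But a codebook may not depend on the CSIR, and with this constraint \cite[Thm.~1]{Kramer23} is false as stated. We determine exactly when a finite average is attained.

\subsection{Methods of Proof}
The only earlier proof we know is that of~\cite{Kramer23}, which solves two nested problems. The inner problem is to optimize the auxiliary model for a given input~\cite[Prop.~1, Lemma~2, App.~D]{Kramer23}. For this, one builds a Gaussian channel with the second-order statistics of the actual one, computes its mutual information, and compares with the GMI through an informational divergence. The outer problem is to optimize the resulting expression~\cite[App.~E]{Kramer23}. Here every entry is regressed on every other, and the pairwise correlations are combined with the receiver weights.

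We reverse the order. Before the auxiliary model is optimized, the codebook affects the GMI through a single linear term. After bounding this term, it remains only to complete a square and to use $\log x\le x-1$. The second channel, the mutual information, the divergence, and the pairwise correlations are not needed, and no result for channels without CSIT is invoked. The conditions for equality give the optimal codebook and receiver together, and they expose the missing phase condition.

The individual tools are known. The Gaussian integral is the usual one~\cite{Lapidoth02,Zhang12}. The bound on the linear term uses Bussgang's argument~\cite{Bussgang52}, \cite[Thm.~2]{Demir21}, as does~\cite[App.~E]{Kramer23}; we apply it to the weighted sum rather than to each summand. Our parameter $\alpha-1$ is the $\gamma$ of~\cite[Prop.~4]{Zhang19} and~\cite[Sec.~III-B]{Wang22}. The latter paper optimizes a related GMI without CSIT by taking derivatives, and~\cite[Sec.~I-D]{Kramer23} re-derives that result by completing squares.

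\subsection{Organization}
Sec.~\ref{sec:prelim} describes the model. Sec.~\ref{sec:main} treats general scalar channels.
\begin{itemize}
\item Theorem~\ref{thm:main} in Sec.~\ref{subsec:optimal} is the maximum GMI formula. Its proof uses no other result of this paper.
\item Proposition~\ref{prop:necessary} in Sec.~\ref{subsec:phase} shows that the phase condition is necessary, and Corollary~\ref{cor:fixed} gives the GMI without it for finite CSIT alphabets.
\end{itemize}
Sec.~\ref{sec:fading} checks the condition for fading channels and gives the counterexample. Sec.~\ref{sec:conclusions} summarizes the results.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Basic Notation}
Logarithms are natural, $j=\sqrt{-1}$, and $\arg 0=0$. The real part and conjugate of $x$ are $\Re\, x$ and $x^*$. A unit-variance CSCG variable is denoted by $U\sim\mathcal{CN}(0,1)$. Jointly CSCG variables may have a singular covariance matrix, and they are independent if they are uncorrelated.

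\subsection{Model}
The channel has a hidden state $S_H$ and noise $Z$. The CSIT $S_T$ and CSIR $S_R$ are functions of $S_H$, and we write their values as $t$ and $r$. The state alphabets may be discrete or continuous.\footnote{We take the alphabets to be standard Borel, all functions and indexed families of random variables to be jointly measurable, and averages of GMIs over $S_R$ to exist in $[-\infty,\infty]$.}

Fix powers $P(t)\ge0$. An \emph{adaptive symbol} $A$ is a list of inputs
\begin{align}
  X(t)=\sqrt{P(t)}\,U(t)
\end{align}
where the $U(t)\sim\mathcal{CN}(0,1)$ are jointly CSCG and, as a family, independent of $(S_H,Z)$. Their correlations are free to be chosen. The output is the complex scalar
\begin{align}
  Y=f\big(X(S_T),S_H,Z\big)
  \label{eq:channel}
\end{align}
for an arbitrary function $f$. We call $A$ \emph{conventional} if
\begin{align}
  U(t)=e^{j\phi(t)}\,U
  \label{eq:conventional}
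\end{align}
for a common $U\sim\mathcal{CN}(0,1)$ and real phases $\phi(t)$.

\subsection{Generalized Mutual Information}
Given $S_R=r$, the receiver selects complex weights and forms
\begin{align}
  \bar X(r)=\sum\nolimits_t w(t,r)\,X(t).
\end{align}
For infinite alphabets we permit mean-square limits of finite sums, such as series and integrals. The auxiliary model is
\begin{align}
  q(y|a,r)=\frac{1}{\pi\sigma^2(r)}
  \exp\left(-\frac{|y-h(r)\,\bar x(r)|^2}{\sigma^2(r)}\right)
\end{align}
with $h(r)\in\mathbb C$ and $\sigma^2(r)>0$. For $s\ge0$, let $q(y|r)=\E{q(y|A,r)^s}$ and
\begin{align}
  I_s(A;Y|S_R=r)=\E{\left.\log\frac{q(Y|A,r)^s}{q(Y|r)}\,\right|S_R=r}.
  \label{eq:GMI}
\end{align}
The average of \eqref{eq:GMI} over $S_R$ is $I_s(A;Y|S_R)$. By a \emph{receiver} we mean a choice of $w$, $h$, $\sigma^2$, and $s$.

\section{Channels with CSIR and CSIT}
\label{sec:main}
Define the output power, the effective gain, and the useful power as
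\begin{align}
  m(r)&=\E{|Y|^2\,\big|\,S_R=r}\\
  c(t,r)&=\E{Y\,U(t)^*\,\big|\,S_T=t,S_R=r}\\
  \tilde P(r)&=\E{\,|c(S_T,r)|\;\big|\,S_R=r}^2 .
\end{align}
None of these depends on the correlations of the $U(t)$, because only one entry is sent at a time. The rate expression of~\cite[Thm.~1]{Kramer23} is $\E{R(S_R)}$, where
\begin{align}
  R(r)=\log\left(1+\frac{\tilde P(r)}{m(r)-\tilde P(r)}\right).
\end{align}
We have $\tilde P(r)\le m(r)$ by the Cauchy-Schwarz inequality. Except in Remark~\ref{remark:noiseless}, we assume that $R(r)$ is defined and finite:
\begin{align}
  \tilde P(r)<m(r)<\infty\quad\text{for all } r.
  \label{eq:finite}
\end{align}

\subsection{Optimal Codebooks}
\label{subsec:optimal}

\begin{theorem}[{cf.~\cite[Lemma~3 and Thm.~1]{Kramer23}}]
\label{thm:main}
Consider the channel \eqref{eq:channel} with fixed powers $P(t)$ and with \eqref{eq:finite}.
\begin{itemize}
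\item[(i)] For each $r$, the maximum of $I_s(A;Y|S_R=r)$ over all jointly CSCG adaptive symbols and all receivers is $R(r)$. It is attained with $s=1$ by the conventional symbol \eqref{eq:conventional} with $\phi(t)=-\arg c(t,r)$.
\item[(ii)] Every such adaptive symbol and receiver satisfy
\begin{align}
  I_s(A;Y|S_R)\le\E{R(S_R)}.
  \label{eq:average}
\end{align}
One conventional symbol attains equality if there are real functions $\phi,\psi$ such that, with probability one,
\begin{align}
  c(S_T,S_R)=|c(S_T,S_R)|\,e^{j(\psi(S_R)-\phi(S_T))}.
  \label{eq:phase}
\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
Condition on $S_R=r$ and drop $r$ from the notation. Write $h\bar X=\eta V$ with $\eta\ge0$ and $V\sim\mathcal{CN}(0,1)$; if $\eta=0$, let $V$ be any of the $U(t)$. Set
\begin{align*}
  \alpha=1+s\eta^2/\sigma^2,\qquad \beta=s\eta/\sigma^2 .
\end{align*}
Apart from a factor that depends only on $y$ and cancels in \eqref{eq:GMI}, the metric $q(y|A)^s$ is $\exp\big(2\beta\,\Re(yV^*)-(\alpha-1)|V|^2\big)$. Its mean over $V$ is
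\begin{align*}
  \int_{\mathbb C}\frac1\pi\,e^{2\beta\,\Re(yv^*)-\alpha|v|^2}\,dv
  =\frac1\alpha\,e^{\beta^2|y|^2/\alpha}.
\end{align*}
The GMI \eqref{eq:GMI} is therefore
\begin{align}
  I_s&=\log\alpha+1-\alpha+2\beta\,\Re\,\E{YV^*}-\beta^2m/\alpha\nonumber\\
  &\overset{(a)}{\le}\log\alpha+1-\alpha+2\beta\sqrt{\tilde P}-\beta^2m/\alpha\nonumber\\
  &\overset{(b)}{\le}\log\alpha+1-\alpha\big(1-\tilde P/m\big)\nonumber\\
  &\overset{(c)}{\le}-\log\big(1-\tilde P/m\big)=R
  \label{eq:chain}
\end{align}
where step $(b)$ is $\big(\beta m-\alpha\sqrt{\tilde P}\,\big)^2\ge0$ and step $(c)$ is $\log x\le x-1$ at $x=\alpha(1-\tilde P/m)$. For step $(a)$, let $\rho(t)=\E{U(t)V^*}$. The zero-mean variable $V-\rho(t)^*U(t)$ is jointly CSCG and uncorrelated with $U(t)$. It is thus independent of $(U(t),S_H,Z)$, and hence of $Y$ given $S_T=t$. This gives
\begin{align}
  \E{YV^*}=\E{c(S_T)\,\rho(S_T)}
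  \label{eq:correlation}
\end{align}
and $(a)$ follows from $|\rho(t)|\le1$.

Step $(a)$ is tight for \eqref{eq:conventional} with $\phi(t)=-\arg c(t)$ and $V=U$, since then $c(t)\rho(t)=|c(t)|$. Steps $(b)$ and $(c)$ are tight for
\begin{align}
  s=1,\qquad \eta^2=\tilde P,\qquad \sigma^2=m-\tilde P
  \label{eq:receiver}
\end{align}
since then $\alpha=m/\sigma^2$ and $\beta=\sqrt{\tilde P}/\sigma^2$. The receiver forms $\eta U$ by scaling any entry with $P(t)>0$; if there is none, then $\tilde P=\eta=0$. This proves (i).

Averaging \eqref{eq:chain} over $S_R$ gives \eqref{eq:average}. Under \eqref{eq:phase}, use the phases $\phi$ in \eqref{eq:conventional}, and use $V(r)=e^{j\psi(r)}U$ and \eqref{eq:receiver} in state $r$. Then $c\rho=|c|$ with probability one, so \eqref{eq:chain} is tight for almost all $r$. This proves (ii).
\end{proof}

\begin{remark}
For constant $S_R$, part (i) is~\cite[Lemma~3]{Kramer23}. More generally, \eqref{eq:phase} holds for every channel if $S_R$ is a function of $S_T$ (take $\psi=0$) or if $S_T$ is a function of $S_R$ (take $\phi=0$).
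\end{remark}

\begin{remark}
\label{remark:noiseless}
If $0<\tilde P=m<\infty$, the value $R=\infty$ is the supremum in (i). Indeed, the same codebook with $s=1$ and $\eta^2=\tilde P$ gives $I_1=\log\alpha+1-1/\alpha$, which is unbounded as $\sigma^2\to0$.
\end{remark}

\subsection{The Phase Condition}
\label{subsec:phase}
The phases in part (i) may vary with $r$, which the transmitter does not know. We next show that \eqref{eq:phase} is the weakest assumption under which the averaged formula is attained.

\begin{proposition}
\label{prop:necessary}
In the setting of Theorem~\ref{thm:main}, suppose $\E{R(S_R)}<\infty$. If some adaptive symbol and receiver give equality in \eqref{eq:average}, then \eqref{eq:phase} holds for some $\phi,\psi$.
\end{proposition}
\begin{proof}
The chain \eqref{eq:chain} must be tight for almost all $r$. If $\tilde P(r)=0$, then $c(S_T,r)=0$ almost surely given $S_R=r$, and \eqref{eq:phase} imposes nothing. If $\tilde P(r)>0$, then equality in $(b)$ requires $\beta>0$, so equality in $(a)$ requires $\Re(c\rho)=|c|$ almost surely. Thus, for almost all $(t,r)$ with $c(t,r)\ne0$,
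\begin{align*}
  \E{\big|V(r)-e^{j\arg c(t,r)}U(t)\big|^2}=2-2\,\Re(c\rho)/|c|=0 .
\end{align*}
By Fubini's theorem, there is one realization $u(\cdot),v(\cdot)$ of $U(\cdot),V(\cdot)$ such that $v(r)=e^{j\arg c(t,r)}u(t)\ne0$ for almost all of these pairs. Choose $\phi=\arg u$ and $\psi=\arg v$.
\end{proof}

The chain \eqref{eq:chain} also gives the best GMI of a given codebook, whether or not \eqref{eq:phase} holds.

\begin{corollary}
\label{cor:fixed}
In the setting of Theorem~\ref{thm:main}, let $S_T$ have a finite alphabet and fix $A$. Define
\begin{align*}
  W(r)=\sum\nolimits_t P_{S_T|S_R}(t|r)\,c(t,r)\,U(t)
\end{align*}
and $P_W(r)=\E{|W(r)|^2}$. The maximum of $I_s(A;Y|S_R)$ over all receivers is
\begin{align}
  \E{\log\frac{m(S_R)}{m(S_R)-P_W(S_R)}}.
  \label{eq:fixed}
\end{align}
\end{corollary}
\begin{proof}
Condition on $S_R=r$. The triangle inequality gives $P_W\le\tilde P<m$, and \eqref{eq:correlation} gives $\Re\,\E{YV^*}=\Re\,\E{WV^*}\le\sqrt{P_W}$. Hence \eqref{eq:chain} holds with $P_W$ in place of $\tilde P$. It is tight for $s=1$, $h\bar X=W$, and $\sigma^2=m-P_W$. The receiver can form $W$ because $c(t,r)=0$ whenever $P(t)=0$.
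\end{proof}

\section{Fading Channels with AWGN}
\label{sec:fading}
Let $Y=HX(S_T)+Z$, where $H$ is a function of $S_H$ with $\E{|H|^2}=1$, and $Z\sim\mathcal{CN}(0,1)$ is independent of $S_H$. The effective gain is
\begin{align}
  c(t,r)=\sqrt{P(t)}\;\E{H\,|\,S_T=t,S_R=r}.
\end{align}

\subsection{CSIR and CSIT Models}
Table~\ref{table:models} lists the four classes of side information for which \cite[Sec.~VI]{Kramer23} derives results from the averaged formula. Each class satisfies \eqref{eq:phase}, so Theorem~\ref{thm:main} justifies these uses of the formula.

\begin{table}[t]
\centering
\caption{Phases That Satisfy \eqref{eq:phase}}
\label{table:models}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|l}
Side information & $\phi(t)$ & $\psi(r)$ & Use in~\cite{Kramer23}\\
\hline
$S_R=H\sqrt{P(S_T)}$ & $0$ & $\arg r$ & Prop.~2\\
$S_R=H$ & $0$ & $\arg r$ & Cor.~1\\
$S_T=H$ & $-\arg t$ & $0$ & Thm.~2\\
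$S_T=f_T(S_R)$ & $0$ & $\arg\E{H|S_R=r}$ & Thm.~3\\
\hline
\end{tabular}
\end{table}

\subsection{Example: Sign Fading}
The following channel borrows the sign pattern of the Clauser-Horne-Shimony-Holt inequality~\cite{CHSH69}, which is not a product of a function of $t$ and a function of $r$.

\begin{proposition}
\label{prop:example}
Let $S_T,S_R$ be independent and uniform on $\{0,1\}$, let $H=(-1)^{S_TS_R}$, and let $P(0)=P(1)=P>0$. Then $\E{R(S_R)}=\log(1+P)$, but the maximum of $I_s(A;Y|S_R)$ over all jointly CSCG adaptive symbols and all receivers is $\frac12\log(1+P)$.
\end{proposition}
\begin{proof}
We have $m(r)=1+P$ and $c(t,r)=(-1)^{tr}\sqrt P$, so $\tilde P(r)=P$ and $R(r)=\log(1+P)$. In Corollary~\ref{cor:fixed},
\begin{align*}
  W(r)=\tfrac12\sqrt P\,\big(U(0)+(-1)^rU(1)\big)
\end{align*}
and therefore $P_W(0)+P_W(1)=P$. The GMI \eqref{eq:fixed} becomes
\begin{align*}
  \frac12\log\frac{(1+P)^2}{1+P+P_W(0)P_W(1)}\le\frac12\log(1+P)
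\end{align*}
with equality for $U(0)=U(1)$.
\end{proof}

\begin{remark}
The state $r=0$ calls for $X(1)=X(0)$, while $r=1$ calls for $X(1)=-X(0)$. Either choice attains $\log(1+P)$ in its own state, as Theorem~\ref{thm:main}(i) asserts, but no codebook makes both choices.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
The maximum GMI for scalar channels, jointly CSCG adaptive symbols with fixed powers, and AWGN forward models was derived for each receiver state from one chain of elementary inequalities. The equality conditions give the conventional codebook and its receiver. They also show that a finite average of these maxima is attained by one codebook exactly when \eqref{eq:phase} holds. For finite CSIT alphabets, the remaining cases reduce to maximizing \eqref{eq:fixed} over the correlation matrix of the entries.

\begin{thebibliography}{10}

\bibitem{Shannon58}
C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, pp. 289--293, 1958.

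\bibitem{Caire99}
G.~Caire and S.~Shamai (Shitz), ``On the capacity of some channels with channel state information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp. 2007--2019, 1999.

\bibitem{Kaplan93}
G.~Kaplan and S.~Shamai (Shitz), ``Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment,'' \emph{AE\"U}, vol.~47, no.~4, pp. 228--239, 1993.

\bibitem{Merhav94}
N.~Merhav, G.~Kaplan, A.~Lapidoth, and S.~Shamai (Shitz), ``On information rates for mismatched decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, pp. 1953--1967, 1994.

\bibitem{Lapidoth02}
A.~Lapidoth and S.~Shamai (Shitz), ``Fading channels: How perfect need `perfect side information' be?'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, pp. 1118--1134, 2002.

\bibitem{Zhang12}
W.~Zhang, ``A general framework for transmission with transceiver distortion and some applications,'' \emph{IEEE Trans. Commun.}, vol.~60, no.~2, 2012, arXiv:1012.1539.

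\bibitem{Kramer23}
G.~Kramer, ``Information rates for channels with fading, side information and adaptive codewords,'' \emph{Entropy}, vol.~25, no.~5, art.~728, 2023. Numbering follows arXiv:2302.02903.

\bibitem{Bussgang52}
J.~J. Bussgang, ``Crosscorrelation functions of amplitude-distorted Gaussian signals,'' Res. Lab. Electron., MIT, Tech. Rep. 216, 1952.

\bibitem{Demir21}
\"O.~T. Demir and E.~Bj\"ornson, ``The Bussgang decomposition of nonlinear systems: Basic theory and MIMO extensions,'' \emph{IEEE Signal Process. Mag.}, vol.~38, no.~1, 2021, arXiv:2005.01597.

\bibitem{Zhang19}
W.~Zhang, Y.~Wang, C.~Shen, and N.~Liang, ``A regression approach to certain information transmission problems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, no.~11, 2019, arXiv:1906.03777.

\bibitem{Wang22}
Y.~Wang and W.~Zhang, ``Generalized nearest neighbor decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~9, 2022, arXiv:2010.06791.

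\bibitem{CHSH69}
J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt, ``Proposed experiment to test local hidden-variable theories,'' \emph{Phys. Rev. Lett.}, vol.~23, no.~15, pp. 880--884, 1969.

\end{thebibliography}
\end{document}
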